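# On the Limit of Sparse Bayesian Dictionary Learning: Convergence of the Iterates, Exact Rate and Unused Atoms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joseph and Murthy showed that their Bayesian dictionary learning algorithm, DL-SBL, approaches the set of stationary points of its cost. This leaves open whether the estimates converge. We prove that, for all data and all positive initial variances, the variances, the sparse codes and every atom that stays in use converge. This holds for both the alternating minimization (AM) and the Armijo line search (ALS) dictionary updates, with any number of inner iterations. For ALS with a positive stopping threshold, the entire iterate converges to a single Karush–Kuhn–Tucker (KKT) point. We also find the exact rate: the variances decay with rational exponents $\nu_{ki}\in[0,1]$, and the cost gap after $r$ iterations is $(\sum\nu_{ki}^2+o(1))/r$. For data of full rank, each unused atom approaches an eigenspace of an explicit matrix, and the non-convex dictionary subproblem is eventually solved globally by both inner procedures. Neither isolated stationary points nor strict complementarity is assumed.**

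***Index Terms*—Dictionary learning, sparse Bayesian learning, expectation-maximization, non-convex optimization.**

## I. Introduction

Sparse Bayesian learning (SBL) gives each coefficient of a signal a Gaussian prior and estimates the prior variances from the data [2], [3]. Sparsity results because many variances tend to zero. The DL-SBL algorithm of Joseph and Murthy [1] estimates a dictionary with unit norm columns along with the variances, using expectation-maximization (EM).

The main guarantee for DL-SBL, [1, Theorem 3], is convergence to the set of stationary points. It gives no rate, and it allows the estimates to drift along that set forever. Two obstacles stand in the way of a stronger result. First, the effective step size of a variance is the square of that variance. The usual Kurdyka–Łojasiewicz (KŁ) argument therefore fails at sparse limits. Second, an atom with small variances can move a long way at almost no change in the cost. Hence, the decrease of the cost does not control the change of the dictionary.

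We address both obstacles. Our contributions are the following:

- *Convergence of the iterates:* The variances, the posterior distributions and all used atoms converge, for a class of dictionary updates that contains AM, ALS and exact minimization (Theorem 1). For [1, Algorithm 2], the whole sequence has finite length and its limit is a KKT point (Theorem 2).
- *Exact rate:* The cost gap multiplied by $r$ tends to a rational number, which is positive exactly when some variance vanishes (Theorem 1).
- *Unused atoms:* For data of full rank, every unused atom approaches one eigenspace of a limiting matrix, and converges if the eigenvalue is simple (Theorem 3).
- *Global optimality of the M-step:* For the same data, both inner procedures eventually converge to the unique global minimizer of the dictionary subproblem. AM does so at a linear rate independent of $r$ (Theorem 3).

One case remains open. For AM, and for ALS run to its limit, we do not prove convergence of an *unused* atom whose eigenvalue is multiple, or of unused atoms when the data are rank deficient. Such atoms have no effect on the fitted model.

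**Notation:** $A_i$ is the $i$th column of $A$, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathcal D\{\cdot\}$ keeps the diagonal of a matrix. We often omit the iteration index $r$ and mark the next iterate by $+$. The positive constants $c,C$ may change from line to line. They may depend on the run, but not on $r$. A sequence has *finite length* if the norms of its increments are summable.

## II. The DL-SBL Algorithm

Let $Y=[y_1,\dots,y_K]\in\mathbb R^{m\times K}$ and $\sigma^2>0$. Let $\mathbb O$ be the set of $m\times N$ matrices with unit norm columns. For $A\in\mathbb O$ and $\Gamma_k=\mathrm{Diag}\{\gamma_{k1},\dots,\gamma_{kN}\}\succeq0$, the cost is
$$T(A,\gamma)=\sum_{k=1}^K\left(\log\det\Omega_k+y_k^{\mathsf T}\Omega_k^{-1}y_k\right),\qquad \Omega_k=\sigma^2I+A\Gamma_kA^{\mathsf T}.$$
We write
$$G_k=\Omega_k^{-1}-\Omega_k^{-1}y_ky_k^{\mathsf T}\Omega_k^{-1},\qquad \partial_{ki}T=\frac{\partial T}{\partial\gamma_{ki}}=A_i^{\mathsf T}G_kA_i,$$
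and put $t_{ki}=\gamma_{ki}\partial_{ki}T$ and $s_i=\sum_k\gamma_{ki}$.

We start from any $A^{(0)}\in\mathbb O$ and any $\gamma^{(0)}$ with positive entries, and never stop the outer loop. The E-step computes the posterior precision, covariance and mean of each code:
$$J_k=\Gamma_k^{-1}+\sigma^{-2}A^{\mathsf T}A,\qquad \Sigma_{(k)}=J_k^{-1},\qquad \mu_k=\Gamma_kA^{\mathsf T}\Omega_k^{-1}y_k .$$
Let $M=[\mu_1,\dots,\mu_K]$ and $\Sigma=\sum_k(\Sigma_{(k)}+\mu_k\mu_k^{\mathsf T})$. The matrix inversion lemma gives
$$\Sigma=\sum_k\left(\Gamma_k-\Gamma_kA^{\mathsf T}G_kA\Gamma_k\right),\qquad A\Sigma-YM^{\mathsf T}=\sigma^2\sum_kG_kA\Gamma_k=\frac{\sigma^2}{2}\nabla_AT. \tag{1}$$
The M-step sets
$$\gamma_{ki}^+=(\Sigma_{(k)})_{ii}+\mu_{ki}^2=\gamma_{ki}(1-t_{ki}), \tag{2}$$
and obtains $A^+\in\mathbb O$ by decreasing
$$g(B)=-\mathrm{Tr}\{MY^{\mathsf T}B\}+\tfrac12\mathrm{Tr}\{B(\Sigma-\mathcal D\{\Sigma\})B^{\mathsf T}\}.$$

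### A. Dictionary Updates

Define
$$v_i(B)=(YM^{\mathsf T})_i-\sum_{j\ne i}\Sigma_{ij}B_j,\qquad Z(B)_i=(I-B_iB_i^{\mathsf T})v_i(B),$$
and abbreviate $Z=Z(A)$. Both procedures of [1] start at $B=A$.

- An *AM sweep* replaces $B_i$ by $v_i(B)/\|v_i(B)\|$ for $i=1,\dots,N$ in turn. A column with $v_i(B)=0$ is left unchanged.
- An *ALS step* normalizes the columns of $B+\rho Z(B)$. The step size $\r\!$ho, written $\rho$, is found by Armijo backtracking with fixed parameters.

We distinguish three implementations.

- **AM** performs any positive number of sweeps, which may depend on $r$, or returns a limit point of infinitely many sweeps.
- **Truncated ALS** stops at the first inner step shorter than a fixed $\epsilon_2>0$. This is [1, Algorithm 2].
- **Complete ALS** returns a limit point of infinitely many steps.

A *KKT point* is a pair $(A,\gamma)$ at which the gradient of $T$ along $\mathbb O$ vanishes, $\partial_{ki}T\ge0$, and $t_{ki}=0$ for all $k,i$. The sign condition matters, because $\gamma_{ki}=0$ is always fixed by (2).

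### B. Comparison With Other Convergence Results

1) The analysis in [1] rests on Wu's theorem [4], which concerns limit points. Fedorov and Rao [5] analyze a related dictionary learning method. As noted in [1], their guarantees exclude the normalization of the atoms. For a fixed dictionary, there are recent stationarity results for other updates [6], [7], and rates for EM in the denoising case [8].

2) The KŁ framework of [9] requires the decrease of the cost to dominate the squared step. Chen, Fan and So [10] extend it to Bregman methods, and prove their scaled KŁ inequality for kernels with closed domain. The geometry of (2) is that of the Burg kernel $-\log\gamma$, for which their inequality fails even for a linear function [10, Example 2].

3) Our main tool, Theorem 4, borrows two ideas from the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusiński [11]. These are rational characteristic exponents, and a control function obtained by normalizing the cost and adding a small power. Do, Jentzen and Kuckuck [12], [13] recently proved directional convergence and non-oscillation for definable gradient flows. Their results imply convergence in the continuous-time Euclidean counterpart of Theorem 4. They do not address sequences in which some variables jump.

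4) The AM sweep is the Mixing method of Wang, Chang and Kolter [14], whose convergence proof assumes that the normalizers $\|v_i\|$ do not degenerate. A local linear rate under a quadratic decay assumption is given in [15]. In DL-SBL, the normalizer of an unused atom does tend to zero, and we make neither assumption.

## III. Analysis of the Optimization Procedures

We first isolate the property of the inner loop that is needed for convergence.

**Definition 1** (Admissible updates)**.** *The dictionary updates of a run are admissible if there is a constant $C$ such that, at every iteration, $g(A^+)\le g(A)$ and*
$$\|Z\|^2\le C\Big(g(A)-g(A^+)+\sum_{k,i}\gamma_{ki}t_{ki}^2\Big). \tag{3}$$

This definition places no bound on $\|A^+-A\|$.

**Proposition 1** (Admissibility)**.** *AM, truncated ALS, complete ALS and any choice of global minimizers of $g$ are admissible.*

*Proof.* See Appendix A. □

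The next result quantifies the decrease of the cost. The coefficient of $t_{ki}^2$ in it tends to exactly one as $\gamma_{ki}\to0$. The usual bound from the EM surrogate gives only one half, which is not enough for our argument.

**Proposition 2** (Sharp descent)**.** *Suppose that $g(A^+)\le g(A)$ at every iteration. Let $E_k=\Gamma_k^{1/2}(A^{+\mathsf T}A^+-A^{\mathsf T}A)\Gamma_k^{1/2}$. There are constants $c,C_1>0$ such that*
$$T-T^+\ge\sum_{k,i}\frac{t_{ki}^2}{1+C_1\gamma_{ki}}+c\Big(g(A)-g(A^+)+\sum_k\big(\|E_k\|^2+\|\mu_k^+-\mu_k\|^2\big)\Big). \tag{4}$$

*Proof.* See Appendix B. □

## IV. Analysis of the DL-SBL Algorithm

### A. Convergence and Rate

Let $T_r=T(A^{(r)},\gamma^{(r)})$ and $T^*=\lim T_r$.

**Theorem 1** (Convergence of DL-SBL)**.** *For every run with admissible dictionary updates, the following hold.*

*(i) The sequences $\gamma^{(r)}$, $\mu_k^{(r)}$ and $\Sigma_{(k)}^{(r)}$ have finite length. Let $\gamma^*=\lim\gamma^{(r)}$, and call atom $i$ used if $\gamma^*_{ki}>0$ for some $k$. Every used atom converges. Consequently, $A^{(r)}\mu_k^{(r)}$, $\Omega_k^{(r)}$ and $G_k^{(r)}$ converge.*

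*(ii) There are rational numbers $\nu_{ki}\in[0,1]$ such that*
$$\gamma_{ki}^{(r)}=r^{-\nu_{ki}+o(1)},\qquad \lim_{r\to\infty}r\,(T_r-T^*)=\sum_{k,i}\nu_{ki}^2. \tag{5}$$
*This limit is positive if and only if $\gamma^*$ has a zero entry. Further, the ratio of any two variances has a limit in $[0,\infty]$.*

*(iii) The limits $\xi_{ki}=\lim_r 1/(r\gamma_{ki}^{(r)})$ exist in $[0,\infty)$. There is a set $\mathcal R\subset\mathbb N$ of density one along which $\partial_{ki}T\to\xi_{ki}$ for all $k,i$. Every limit point of the iterates along $\mathcal R$ is a KKT point.*

*Proof.* See Appendix D. □

The numbers $\xi_{ki}$ are thus the KKT multipliers. Under strict complementarity, the limit in (5) is the number of zero entries of $\gamma^*$.

**Theorem 2** (Convergence of the entire iterate)**.** *With truncated ALS, the sequence $(A^{(r)},\gamma^{(r)})$ has finite length and converges to a KKT point. With any admissible updates, it converges to a KKT point if all atoms are used.*

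*Proof.* See Appendix D. □

### B. Unused Atoms and the M-Step

By Theorem 1, the limits $G_k^*=\lim G_k^{(r)}$ and $w_{ki}=\lim\gamma_{ki}^{(r)}/s_i^{(r)}$ exist, even for unused atoms. Define
$$H_i=I-\sigma^2\sum_kw_{ki}G_k^*.$$
This matrix is positive semidefinite because $G_k\preceq\sigma^{-2}I$.

**Theorem 3** (Unused atoms and global optimality)**.** *Suppose that $Y$ has rank $m$ and that the run uses AM, truncated ALS or complete ALS.*

*(i) We have $A^{(r+1)}-A^{(r)}\to0$. For each $i$, there is an eigenvalue $\lambda_i>0$ of $H_i$ such that $H_iA_i^{(r)}-\lambda_iA_i^{(r)}\to0$. If $\lambda_i$ is simple for every unused atom, then $(A^{(r)},\gamma^{(r)})$ converges to a KKT point.*

*(ii) For all large $r$, the function $g$ has a unique global minimizer on $\mathbb O$. Both inner procedures, started at $A^{(r)}$ and not stopped, converge to it. Each AM sweep multiplies $g-\min_{\mathbb O}g$ by at most $q$, where $q<1$ is independent of $r$.*

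*Proof.* See Appendix E. □

It is pointed out in [1] that DL-SBL need not be a true EM algorithm, since its M-step may miss the global minimizer. For full rank data and complete inner loops, part (ii) shows that this happens only finitely often.

### C. A Convergence Principle Without Step Length Bounds

Theorem 1 is derived from the following general result. Throughout, *subanalytic* means globally subanalytic. This class contains the semialgebraic functions and the restrictions of analytic functions to compact boxes, and it is closed under composition [16].

**Theorem 4.** *Let $\mathcal X$ be a bounded subanalytic $C^1$ submanifold of a Euclidean space. Let $h:\mathcal X\to\mathbb R$, $u:\mathcal X\to\mathbb R^n$ and $z:\mathcal X\to\mathbb R^{n'}$ be $C^1$. Assume that $z$ is bounded, and that $h$, $z$ and the exponential of each component of $u$ are subanalytic.*

*Let $\theta_r\in\mathcal X$, $\alpha_r>0$ and $\eta_r\ge0$. Put $h_r=h(\theta_r)$, $u_r=u(\theta_r)$ and $p_r=(u_{r+1}-u_r)/\alpha_r$. Suppose that $h^*=\inf h_r>-\infty$ and that, for all $r$,*
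$$|\mathrm dh+\langle p_r,\mathrm du\rangle|\le C\eta_r\|\mathrm dz\|\quad\text{on the tangent space at }\theta_r, \tag{H1}$$
$$h_r-h_{r+1}\ge\alpha_r\left(\|p_r\|^2+\eta_r^2\right). \tag{H2}$$
*Then $\sum_r\alpha_r\eta_r<\infty$, and for some $l\ge0$,*
$$u_{r+1}-u_r=\sum_{j=1}^l\beta_{j,r}\,\omega_j+\epsilon_r,\qquad \sum_r\|\epsilon_r\|<\infty. \tag{6}$$
*Here, the $\omega_j\in\mathbb Q^n$ are nonzero, mutually orthogonal vectors in the span of $u(\mathcal X)$. The weights satisfy $\beta_{j,r}>0$ and $\beta_{j+1,r}=o(\beta_{j,r})$. Moreover:*

- *If $l=0$, then $\sum_r\alpha_r(h_r-h^*)<\infty$.*
- *If $l\ge1$, then $\beta_{1,r}=\alpha_r(h_r-h^*)$, and $\log(h_r-h^*)+\langle\omega_1,u_r\rangle$ converges.*

*Proof.* See Appendix C. □

No bound is imposed on the increments of $z(\theta_r)$. This freedom accommodates the jumps of unused atoms. It also drives the proof, which absorbs each direction in which $u_r$ escapes into new components of $z$.

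## V. Examples

The following examples have $N=K=1$ and $\sigma=1$.

1) *Fractional exponents occur.* Let $m=1$. If $y^2<1$, then $\gamma^{(r)}\sim1/((1-y^2)r)$ and $T_r-T^*\sim1/r$. If $y^2=1$, then $\gamma^+=\gamma-\gamma^3/(1+\gamma)^2$. Hence, $\gamma^{(r)}\sim(2r)^{-1/2}$ and $T_r-T^*\sim1/(4r)$. Both cases agree with (5).

2) *Theorem 1(i) cannot include unused atoms.* Let $m=2$ and $A^{(0)}\perp y$. Then $\mu=0$ and $g\equiv0$. Therefore, $A^{(r)}=(-1)^rA^{(0)}$ is an admissible sequence of global minimizers that does not converge.

## VI. Conclusions

The model fitted by DL-SBL converges for all data and for any number of inner iterations. With truncated ALS, the entire iterate converges to a KKT point. Whenever the limit is sparse, the cost gap is of exact order $1/r$, so solving the dictionary subproblem more accurately cannot improve this order. The convergence of unused atoms inside a multiple eigenspace, under AM or complete ALS, is left for future work.

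## Appendix A: Proof of Proposition 1

### A. Toolbox

Let $\mathrm{KL}_k$ be the Kullback–Leibler divergence of the current posterior of the $k$th code relative to the next one. The standard decomposition of the likelihood gain of an EM step (see, e.g., [17]) reads
$$T-T^+=\frac2{\sigma^2}\big(g(A)-g(A^+)\big)+\sum_{k,i}\big(-t_{ki}-\log(1-t_{ki})\big)+2\sum_k\mathrm{KL}_k. \tag{7}$$

**Lemma 1.** *If $g(A^+)\le g(A)$ at every iteration, then $T_r$ decreases to a finite limit, and*
$$\frac c{r+1}\le\gamma_{ki}\le C,\qquad |t_{ki}|+|\mu_{ki}|\le C\gamma_{ki},\qquad 1-t_{ki}\ge\frac1{1+\gamma_{ki}/\sigma^2},$$
$$c\Gamma_k\preceq\Sigma_{(k)}\preceq\Gamma_k,\qquad |\Sigma_{ij}|\le Cs_is_j\quad(i\ne j).$$

*Proof.* All terms in (7) are nonnegative. Since $\det\Omega_k\ge\sigma^{2(m-1)}(\sigma^2+\gamma_{ki})$, the cost is bounded below and the variances are bounded above. Next, $\gamma_{ki}^+\ge(\Sigma_{(k)})_{ii}\ge1/(J_k)_{ii}$, so $1/\gamma_{ki}^+\le1/\gamma_{ki}+\sigma^{-2}$. This gives the lower bounds on $\gamma_{ki}$ and $1-t_{ki}$. The remaining bounds follow from (1), the definition of $J_k$, and $\Omega_k\succeq\sigma^2I$. □

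### B. Proof of Proposition 1

None of the listed updates increases $g$. So Lemma 1 applies, and $M$, $\Sigma$ and $Z$ are bounded.

*ALS and global minimizers.* Normalizing the columns of $A+\rho Z$ gives a matrix within $\rho\|Z\|$ of $A$ and within $\rho^2\|Z\|^2/2$ of $A+\rho Z$. The value of $g$ there is at most $g(A)-\rho\|Z\|^2+C\rho^2\|Z\|^2$. Hence, the Armijo step sizes are bounded below, and the first step lowers $g$ by at least $c\|Z\|^2$. Further steps, or a global minimizer, do at least as well.

*AM.* In the first sweep, let $v_j$ be the vector that is normalized when column $j$ is visited, and let $\Delta_j$ be the change of that column. Then
$$v_j=v_j(A)-\sum_{l<j}\Sigma_{jl}\Delta_l, \tag{8}$$
and the visit lowers $g$ by $\frac12\|v_j\|\|\Delta_j\|^2$.

Let $\chi^2$ be the expression in parentheses in (3), so that $\|v_j\|\|\Delta_j\|^2\le2\chi^2$. As $Z$ is bounded, we may assume that $\chi$ is below a small fixed constant. The component of $v_i$ orthogonal to $A_i$ has norm at most $\|v_i\|\|\Delta_i\|\le C\chi$. By (8), it suffices to prove
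$$|\Sigma_{ij}|\,\|\Delta_j\|\le C\chi\qquad(i\ne j). \tag{9}$$

Put $n_j=A_j^{\mathsf T}v_j(A)$. From (1) and (2),
$$n_j=s_j-\sum_k(\sigma^2+\gamma_{kj})t_{kj}=\sigma^2\sum_k\big((J_k)_{jj}\gamma_{kj}^+-1\big). \tag{10}$$
Conditioning a Gaussian variable on more variables lowers its variance, so
$$1/(J_k)_{jj}\le(\Sigma_{(k)})_{jj}-(\Sigma_{(k)})_{ij}^2/(\Sigma_{(k)})_{ii}.$$
Therefore,
$$(J_k)_{jj}\gamma_{kj}^+-1\ge\frac{(\Sigma_{(k)})_{ij}^2}{\gamma_{ki}\gamma_{kj}}+\frac{\mu_{kj}^2}{\gamma_{kj}}.$$
Together with $\mu_{ki}^2\le C\gamma_{ki}$, this yields
$$\Sigma_{ij}^2\le Cs_is_jn_j\qquad(i\ne j). \tag{11}$$

We claim that every $j$ satisfies
$$\text{(a) } s_j\|\Delta_j\|^2\le C\chi^2\qquad\text{or}\qquad\text{(b) } s_j^3\le C\chi^2 .$$
Suppose this holds for all $l<j$. Then $s_l\|\Delta_l\|\le C\chi^{2/3}$ for these $l$, so (8) and Lemma 1 give $\|v_j-v_j(A)\|\le s_j/4$. If $\|v_j\|\ge s_j/4$, then (a) holds. Otherwise $n_j\le s_j/2$, and (10) gives $s_j\le C|t_{kj}|$ for some $k$. Since $|t_{kj}|^3\le C\gamma_{kj}t_{kj}^2$, we obtain (b). The claim follows by induction.

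In case (a), Lemma 1 gives (9) directly. In case (b), (8) and (11) imply
$$n_j\le\|v_j\|+C\sqrt{s_jn_j}\sum_{l<j}\sqrt{s_l}\|\Delta_l\|,$$
and hence $n_j\le2\|v_j\|+Cs_j\sum_{l<j}s_l\|\Delta_l\|^2$. Using (11) again,
$$\Sigma_{ij}^2\|\Delta_j\|^2\le C\|v_j\|\|\Delta_j\|^2+Cs_j^2\sum_{l<j}s_l\|\Delta_l\|^2\le C\chi^2+C\chi^{4/3}\chi^{2/3}.$$
This proves (9). □

## Appendix B: Proof of Proposition 2

We estimate the terms of (7). Taylor's theorem and $|t_{ki}|\le C\gamma_{ki}$ give
$$-t_{ki}-\log(1-t_{ki})\ge\frac{t_{ki}^2}{2(1+C\gamma_{ki})}. \tag{12}$$

Now fix $k$ and drop it from the notation. For $0\le\vartheta\le1$, let
$$P_\vartheta=\Gamma^{1/2}\big((1-\vartheta)J+\vartheta J^+\big)\Gamma^{1/2},\qquad D=P_1-P_0.$$
Both dictionaries have unit norm columns, so $D_{ii}=t_i/(1-t_i)$. The off-diagonal part of $D$ is $E/\sigma^2$. Also,
$$|(P_\vartheta-I)_{ij}|\le C\sqrt{\gamma_i\gamma_j}. \tag{13}$$
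For symmetric $X$, put $\|X\|_\vartheta^2=\mathrm{Tr}\{(P_\vartheta^{-1}X)^2\}\ge c\|X\|^2$. The formula for the Gaussian divergence and Taylor's theorem for $-\log\det$ give
$$2\,\mathrm{KL}=(\mu^+-\mu)^{\mathsf T}J^+(\mu^+-\mu)+\int_0^1(1-\vartheta)\|D\|_\vartheta^2\,\mathrm d\vartheta .$$
The first term is at least $c\|\mu^+-\mu\|^2$. For any $F=\mathrm{Diag}\{F_i\}$,
$$\|D\|_\vartheta^2=2\mathrm{Tr}\{DF\}-\mathrm{Tr}\{(P_\vartheta F)^2\}+\|D-P_\vartheta FP_\vartheta\|_\vartheta^2 .$$
By (13), $\mathrm{Tr}\{(P_\vartheta F)^2\}\le\sum_i(1+C\gamma_i)F_i^2$. Likewise, the off-diagonal part of $P_\vartheta FP_\vartheta$ has squared norm at most $C\sum_i\gamma_iF_i^2$. Thus,
$$\|D\|_\vartheta^2\ge\sum_i\big(2D_{ii}F_i-(1+C\gamma_i)F_i^2\big)+c\|E\|^2 .$$
Take $F_i=D_{ii}/(1+C\gamma_i)$ and integrate. After enlarging $C$,
$$2\,\mathrm{KL}\ge\sum_i\frac{t_i^2}{2(1+C\gamma_i)}+c\|E\|^2+c\|\mu^+-\mu\|^2 .$$
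Substituting this and (12) into (7) proves (4). □

## Appendix C: Proof of Theorem 4

### A. Toolbox

We use uniformization and resolution of singularities in the following form.

**Theorem 5** ([18, Theorem 0.1 and Corollary 4.9])**.** *Every compact subanalytic subset of a Euclidean space is the image of a compact real analytic manifold under an analytic map. The map can be chosen so that, near each point and in suitable local coordinates, each of its components is either identically zero or a monomial times a nonvanishing analytic function.*

**Lemma 2.** *Let $\mathcal X,u,z$ be as in Theorem 4. Let $\tau:\mathcal X\to\mathbb R$ be $C^1$, with $\exp\tau$ subanalytic. Suppose that $\tau_r=\tau(\theta_r)\to\infty$, and that $\pi_r\in\mathbb R^n$ and $\varepsilon_r\ge0$ satisfy*
$$|\mathrm d\tau-\langle\pi_r,\mathrm du\rangle|\le C\varepsilon_r\|\mathrm dz\|\quad\text{at }\theta_r. \tag{14}$$
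*Put $\Pi_r=(\|\pi_r\|^2+\varepsilon_r^2)^{1/2}$.*

*(a) For large $r$, $\Pi_r\ge c$ and $|\langle\pi_r,u_r\rangle-\tau_r|\le C\Pi_r$.*

*(b) If $u_r/\tau_r\to\nu$, then there is $\delta\in(0,1)$ such that $|\langle\pi_r,\nu\rangle-1|\le e^{-\delta\tau_r}\Pi_r$ for large $r$.*

*(c) If, along a subsequence, $u_r/\tau_r\to\nu\ne0$, $\pi_r\to\nu/\|\nu\|^2$ and $\Pi_r$ is bounded, then $\nu\in\mathbb Q^n$.*

*Proof.* Embed $\mathcal X$ using the coordinates $\theta$, $z$, $\phi/(1+\phi)$ and $1/(1+\phi)$, where $\phi$ ranges over $\exp\tau$ and the exponentials of the components of $u$. The image is bounded and subanalytic. It is open in its closure, being a continuous graph over a locally closed set. Apply Theorem 5 to the closure and lift the points $\theta_r$.

Every subsequence has a further subsequence whose lifts $x^{(r)}$ converge to the origin of a chart. In this chart, $z$ is analytic, and each $\phi$ is a monomial with integer exponents times a nonvanishing analytic function. A neighborhood of each $x^{(r)}$ is mapped into $\mathcal X$.

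Let $j$ range over the coordinates that occur in the monomials, and put $\ell_{j,r}=-\log|x_j^{(r)}|$. These numbers are finite and tend to infinity. There are $a_j\in\mathbb Z$ and $b_j\in\mathbb Z^n$ with
$$(\tau_r,u_r)=\sum_j\ell_{j,r}(a_j,b_j)+O(1). \tag{15}$$
Evaluating (14) on the image of the vector $x_j\,\partial/\partial x_j$ gives
$$|a_j-\langle\pi_r,b_j\rangle|\le Ce^{-\ell_{j,r}}(1+\Pi_r). \tag{16}$$
It suffices to prove (a) and (b) along such further subsequences, with constants depending on them. Indeed, a failure of either statement produces a subsequence on which every choice of constants eventually fails.

(a) Some $a_j$ is nonzero because $\tau_r\to\infty$. So (16) gives $\Pi_r\ge c$. For the second bound, multiply (16) by $\ell_{j,r}$, sum over $j$, and use (15).

(b) Refine the subsequence so that, for some $\delta_0\in(0,1)$, each $j$ has either $\ell_{j,r}/\tau_r\to0$ or $\ell_{j,r}\ge\delta_0\tau_r$. By (15), $(1,\nu)$ lies in the span of the $(a_j,b_j)$ of the second kind, since this span is closed. The corresponding fixed combination of (16) gives $|\langle\pi_r,\nu\rangle-1|\le Ce^{-\delta_0\tau_r}\Pi_r$. Take $\delta=\delta_0/2$.

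(c) By (15), the vector $\omega=\nu/\|\nu\|^2$ lies in the span of the $b_j$. By (16), $\langle\omega,b_j\rangle=a_j$ for all $j$. These rational linear conditions determine $\omega$ uniquely. Hence, $\omega$ and $\nu=\omega/\|\omega\|^2$ are rational. □

### B. Proof of Theorem 4

We use induction on the dimension of the span of $u(\mathcal X)$. Finitely many terms may be discarded at any stage. Normalize $h^*=0$. If $h_r=0$ for some $r$, then $p_r$ and $\eta_r$ vanish from then on, and the theorem holds with $l=0$.

Otherwise, restrict to the open set $\{0<h<1\}$ and put
$$\tau=-\log h,\qquad \beta_r=\alpha_rh_r,\qquad \pi_r=p_r/h_r,\qquad \varepsilon_r=\eta_r/h_r .$$
By (H1), Lemma 2 applies. By (H2),
$$u_{r+1}-u_r=\beta_r\pi_r,\qquad \beta_r\Pi_r^2\le\frac{h_r-h_{r+1}}{h_r}\le\min\{1,\tau_{r+1}-\tau_r\}. \tag{17}$$

*Step 1: $u_r/\tau_r$ converges to a rational vector.* Interpolate the points $(\tau_r,u_r)$ by a piecewise linear curve $\hat u(\tau)$. On the $r$th segment, its slope is $\hat u'=\rho_r\pi_r$, where
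$$\rho_r=\frac{\beta_r}{\tau_{r+1}-\tau_r}\le\Pi_r^{-2}.$$
Thus $\|\hat u'\|\le1/\Pi_r\le C$, and $\hat\nu=\hat u/\tau$ is bounded. Also, $\|\hat u'\|^2\le\rho_r$, so Lemma 2(a) gives
$$\langle\hat u',u_r\rangle\ge\rho_r(\tau_r-C\Pi_r)\ge\tau_r\|\hat u'\|^2-C .$$
The vector $\tau\hat u'-\hat u$ is constant on the segment. Hence, $\langle\hat u',\hat u'-\hat\nu\rangle\le C/\tau$ throughout it. With $s=\log\tau$, we have $\mathrm d\hat\nu/\mathrm ds=\hat u'-\hat\nu$, and so
$$\frac12\frac{\mathrm d}{\mathrm ds}\|\hat\nu\|^2\le-\|\hat u'-\hat\nu\|^2+Ce^{-s}.$$
It follows that $\int^\infty\|\mathrm d\hat\nu/\mathrm ds\|^2\,\mathrm ds<\infty$.

Let $\nu\ne0$ be a limit point of $\hat\nu$. Consider unit intervals in $s$ starting at times at which $\hat\nu$ approaches $\nu$. The integral over these intervals tends to zero, so they contain times at which both $\hat\nu\to\nu$ and $\hat u'\to\nu$.

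On the corresponding segments, $\Pi_r\le1/\|\hat u'\|$ is bounded. So is $\tau_{r+1}-\tau_r$, because $\|u_{r+1}-u_r\|\le1/\Pi_r\le C$ by (17). Therefore, $u_r/\tau_r\to\nu$ along these indices, and $\langle\pi_r,\nu\rangle\to1$ by Lemma 2(a). Since $\pi_r$ is a positive multiple of $\hat u'$, we get $\pi_r\to\nu/\|\nu\|^2$. By Lemma 2(c), $\nu$ is rational.

The limit set of the bounded curve $\hat\nu$ is thus a connected subset of $\mathbb Q^n$. It is a single point $\nu$, which lies in the span of $u(\mathcal X)$. Let $\delta$ be given by Lemma 2(b).

*Step 2: The case $\nu=0$.* This includes the base of the induction. Lemma 2(b) gives $\Pi_r\ge h_r^{-\delta}$. By (17) and concavity,
$$\beta_r\Pi_r\le h_r^{\delta-1}(h_r-h_{r+1})\le(h_r^\delta-h_{r+1}^\delta)/\delta .$$
So $\alpha_r\eta_r$, $\|u_{r+1}-u_r\|$ and $\beta_r$ are summable, and the theorem holds with $l=0$.

*Step 3: Removing the direction $\nu\ne0$.* Put $\omega=\nu/\|\nu\|^2$ and write $\pi_r=\lambda_r\omega+\tilde p_r$ with $\tilde p_r\perp\nu$. Then $\lambda_r=\langle\pi_r,\nu\rangle$, so
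$$|\lambda_r-1|\le h_r^\delta\Pi_r,\qquad \langle\omega,u_r\rangle=(1+o(1))\tau_r. \tag{18}$$
Fix a rational $\kappa\in(0,\delta/4)$ and restrict to $\{\langle\omega,u\rangle>0\}$. Let $\tilde u$ be the orthogonal projection of $u$ onto $\nu^\perp$. Define
$$\tilde h=\log h+\langle\omega,u\rangle+h^{2\kappa},\qquad \zeta=e^{-\kappa\langle\omega,u\rangle},$$
$$\tilde z=(z,h^\kappa,\zeta),\qquad \tilde\eta_r^2=\varepsilon_r^2+\kappa h_r^{2\kappa}\Pi_r^2 .$$
The map $\tilde z$ is bounded. Since $\nu$ and $\kappa$ are rational, $\tilde z$, $\exp\tilde h$ and the exponentials of the components of $\tilde u$ are subanalytic. Also, $\tilde u_{r+1}-\tilde u_r=\beta_r\tilde p_r$.

We verify (H1) and (H2) for the new data, with step sizes $\beta_r$. First,
$$\mathrm d\tilde h+\langle\tilde p_r,\mathrm d\tilde u\rangle=\big(\mathrm d\log h+\langle\pi_r,\mathrm du\rangle\big)+\frac{\lambda_r-1}{\kappa\zeta}\,\mathrm d\zeta+2h^\kappa\,\mathrm d(h^\kappa).$$
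The first term is bounded by $C\varepsilon_r\|\mathrm dz\|$. By (18), $\zeta(\theta_r)\ge h_r^{2\kappa}$ for large $r$. Using also $\Pi_r\ge c$, the other two coefficients are bounded by $Ch_r^\kappa\Pi_r\le C\tilde\eta_r$. This is (H1).

Next, (17) and the concavity of $h\mapsto h^{2\kappa}$ give
$$\begin{aligned}\tilde h_r-\tilde h_{r+1}&\ge\beta_r\big(\Pi_r^2-\langle\omega,\pi_r\rangle+2\kappa h_r^{2\kappa}\Pi_r^2\big)\\&=\beta_r\big(\|\tilde p_r\|^2+\varepsilon_r^2+\lambda_r(\lambda_r-1)\|\omega\|^2+2\kappa h_r^{2\kappa}\Pi_r^2\big).\end{aligned}$$
We have $|\lambda_r(\lambda_r-1)|\le Ch_r^\delta\Pi_r^2$. So, for large $r$, the right side is at least $\beta_r\tilde\Pi_r^2$, where $\tilde\Pi_r^2=\|\tilde p_r\|^2+\tilde\eta_r^2$. This is (H2).

*Step 4: $\tilde h_r$ is bounded below.* Suppose that $\tilde h_r\to-\infty$. Lemma 2(a), applied to $(-\tilde h,\tilde u,\tilde z)$, gives $\tilde\Pi_r\ge c$. By (18),
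$$\Pi_r\le\|\omega\|(1+h_r^\delta\Pi_r)+\tilde\Pi_r,$$
and hence $\Pi_r\le C\tilde\Pi_r^2$. Thus $\tilde h_r-\tilde h_{r+1}\ge c\|u_{r+1}-u_r\|$. Summing gives $\|u_r\|\le C(1+|\tilde h_r|)$. But $\tilde h_r=o(\tau_r)$ by (18), which contradicts $\nu\ne0$.

*Step 5: Induction.* Let $\tilde h^*=\lim\tilde h_r$, and restrict to $\{|\tilde h-\tilde h^*|<1\}$. On this set, $\tilde h$ itself is subanalytic. The span of the values of $\tilde u$ is a subspace of the original span and is orthogonal to $\nu$. So the induction hypothesis applies, and $\sum\beta_r\tilde\eta_r<\infty$.

In particular, $\sum\alpha_r\eta_r=\sum\beta_r\varepsilon_r<\infty$. By (18), also $\sum\beta_r|\lambda_r-1|<\infty$. Finally,
$$u_{r+1}-u_r=\beta_r\omega+(\tilde u_{r+1}-\tilde u_r)+\beta_r(\lambda_r-1)\omega .$$
Insert the expansion (6) of $\tilde u$. Its leading weight, if it has one, is $\beta_r(\tilde h_r-\tilde h^*)=o(\beta_r)$. This gives (6) with $\omega_1=\omega$. The last assertion of the theorem is the convergence of $\tilde h_r$. □

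## Appendix D: Proofs of Theorems 1 and 2

### A. Verification of the Hypotheses of Theorem 4

Take $\mathcal X=\mathbb O\times(0,\bar\gamma)^{KN}$, where $\bar\gamma$ exceeds all variances of the run. For a large constant $b$, let
$$h=T,\qquad u_{ki}=\log(b+1/\gamma_{ki}),\qquad z=(A,\sqrt\gamma),\qquad\alpha_r=1 .$$
The subanalyticity assumptions hold because $T$ is analytic near the closure of $\mathcal X$.

By the mean value theorem, there is $\vartheta$ between $1$ and $1-t_{ki}$ such that
$$p_{ki}=u_{ki}^+-u_{ki}=\frac{t_{ki}}{\vartheta(1+b\vartheta\gamma_{ki})}.$$
Lemma 1 gives $\vartheta\ge(1+\gamma_{ki}/\sigma^2)^{-1}\ge c$. So we can fix $b$ such that the denominator is always at least $1+(C_1+1)\gamma_{ki}$. Then
$$p_{ki}^2+c\gamma_{ki}t_{ki}^2\le\frac{t_{ki}^2}{1+C_1\gamma_{ki}},\qquad t_{ki}=(1+O(\gamma_{ki}))p_{ki}. \tag{19}$$
By Proposition 2, (H2) holds with
$$\eta_r^2=c\Big(g(A)-g(A^+)+\sum_{k,i}\gamma_{ki}t_{ki}^2+\sum_k\big(\|E_k\|^2+\|\mu_k^+-\mu_k\|^2\big)\Big).$$
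On tangent vectors, (1) gives
$$\mathrm dT+\langle p,\mathrm du\rangle=-\frac2{\sigma^2}\langle Z,\mathrm dA\rangle+\sum_{k,i}\Big(t_{ki}-\frac{p_{ki}}{1+b\gamma_{ki}}\Big)\frac{2\,\mathrm d\sqrt{\gamma_{ki}}}{\sqrt{\gamma_{ki}}}.$$
Admissibility gives $\|Z\|\le C\eta_r$. By (19), the coefficient of $\mathrm d\sqrt{\gamma_{ki}}$ is $O(\sqrt{\gamma_{ki}}|t_{ki}|)=O(\eta_r)$. So (H1) holds.

Theorem 4 now gives $\sum\eta_r<\infty$ and the expansion (6). We also have $Z\to0$, and $t_{ki}\to0$ by (4).

### B. Proof of Theorem 1

(i) The increments of $\sqrt\gamma$, $\gamma$ and $\mu_k$ are $O(\eta_r)$. Since $\|E_k\|=O(\eta_r)$, so are the increments of $\Gamma_k^{1/2}A^{\mathsf T}A\Gamma_k^{1/2}$, and hence those of
$$\Sigma_{(k)}=\Gamma_k^{1/2}\big(I+\sigma^{-2}\Gamma_k^{1/2}A^{\mathsf T}A\Gamma_k^{1/2}\big)^{-1}\Gamma_k^{1/2}.$$
All these sequences have finite length. In particular, $M$ and $\Sigma$ converge.

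Let $U$ be the set of used atoms. By Lemma 1, the limit of $\Sigma$ vanishes outside its $U\times U$ block, and that block is positive definite. By (1), the $i$th column of $A\Sigma-YM^{\mathsf T}$ is $-Z_i+\sigma^2(\sum_kt_{ki})A_i$, which tends to zero. Hence $A_U\Sigma_{UU}$ converges, and so does $A_U$. The contributions of the unused atoms to $\Omega_k$ and $A\mu_k$ tend to zero.

(ii) If $l=0$ in (6), then $u_r$ converges, so $\gamma^*$ has positive entries. The sequence $T_r-T^*$ is monotone and summable, hence $o(1/r)$. Thus (5) holds with $\nu=0$.

Let $l\ge1$. Put $a=\|\omega_1\|^2$ and $\Theta_r=\sum_{j<r}(T_j-T^*)$. By (6) and orthogonality, $\langle\omega_1,u_r\rangle-a\Theta_r$ converges. The last assertion of Theorem 4 then gives
$$(T_r-T^*)e^{a\Theta_r}\to L\in(0,\infty).$$
Therefore, $e^{a\Theta_{r+1}}-e^{a\Theta_r}\to aL$, and $e^{a\Theta_r}\sim aLr$. We conclude that
$$r(T_r-T^*)\to1/a,\qquad \langle\omega_1,u_r\rangle-\log r\ \text{ converges}. \tag{20}$$
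Set $\nu=\omega_1/a$, a nonzero rational vector with $\|\nu\|^2=1/a$. Then (6) becomes
$$p_r=(\nu+o(1))/r+\epsilon_r. \tag{21}$$
Summing gives $\gamma_{ki}^{(r)}=r^{-\nu_{ki}+o(1)}$, and Lemma 1 forces $0\le\nu_{ki}\le1$. Since $\nu\ne0$, some variance vanishes.

By (6), every linear functional of $u_r$ is the sum of an eventually monotone sequence and a convergent one. It therefore has a limit in $[-\infty,\infty]$. Applying this to differences of two components proves the statement on ratios.

(iii) If $l=0$, then $\xi=0$ and (21) holds with $\nu=0$. If $l\ge1$, apply the preceding observation to $u_{ki}-\langle\omega_1,u\rangle$ and use (20). This shows that $\xi_{ki}$ exists, and it is finite by Lemma 1.

Kronecker's lemma gives $R^{-1}\sum_{r\le R}r\|\epsilon_r\|\to0$. Hence, $r\epsilon_r\to0$ along a set $\mathcal R$ of density one. Along $\mathcal R$, (19) and (21) give
$$\partial_{ki}T=\frac{(1+O(\gamma_{ki}))(\nu_{ki}+o(1))}{r\gamma_{ki}}\to\xi_{ki}.$$
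Here we used that $\xi_{ki}>0$ implies $\gamma_{ki}\to0$ and $\nu_{ki}=1$. Since $\xi_{ki}\ge0$, $Z\to0$ and $t_{ki}\to0$, all limit points along $\mathcal R$ are KKT points. □

### C. Proof of Theorem 2

The first inner ALS step has length at most $C\|Z\|$, which tends to zero. So truncated ALS eventually stops after this step, and then $\|A^+-A\|\le C\eta_r$. This proves finite length. For any admissible updates, if all atoms are used, the iterates converge by Theorem 1(i). In both cases, the limit is a KKT point by Theorem 1(iii). □

## Appendix E: Proof of Theorem 3

Let $S=\mathrm{Diag}\{s_i\}$ and $\mathcal L_r=\{B\in\mathbb O:g(B)\le g(A)\}$. This set contains all inner iterates, including those in the middle of a sweep. For $B\in\mathbb O$,
$$g(B)-g(A)=\langle A\Sigma-YM^{\mathsf T},B-A\rangle+\tfrac12\mathrm{Tr}\{(B-A)\Sigma(B-A)^{\mathsf T}\}.$$
Since $A\Sigma-YM^{\mathsf T}\to0$ and $\Sigma\succeq cS$, we have $\sum_js_j\|B_j-A_j\|^2\to0$ uniformly on $\mathcal L_r$. By (1),
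$$v_i(B)=\Sigma_{ii}A_i-\sigma^2\sum_k\gamma_{ki}G_kA_i-\sum_{j\ne i}\Sigma_{ij}(B_j-A_j).$$
Now $\Sigma_{ii}/s_i\to1$ and $|\Sigma_{ij}|\le Cs_is_j$. Therefore,
$$v_i(B)/s_i=H_iA_i+o(1)\quad\text{uniformly for }B\in\mathcal L_r. \tag{22}$$

### A. Proof of Part (i)

For a used atom, $\sum_k\gamma_{ki}G_kA_i\to0$ gives the claim with $\lambda_i=1$. Fix an unused atom $i$, and let $\phi_r=A_i^{(r)\mathsf T}H_iA_i^{(r)}$.

*Convergence to an eigenspace.* For truncated ALS, $A_i$ converges by Theorem 2. We have $\sum_r\|Z_i\|<\infty$, while $\sum_rs_i=\infty$ by Lemma 1. By (22), $Z_i/s_i$ converges, so its limit is zero. Thus the limit of $A_i$ is an eigenvector of $H_i$.

For AM and complete ALS, there is $B\in\mathcal L_r$ such that $v_i(B)$ is a multiple of $A_i^+$. For AM, this holds after each sweep and passes to limit points by compactness. For ALS, it holds because $Z(B)\to0$ along the inner loop, by the descent estimate in Appendix A.

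Since $H_i\succeq0$, the map $a\mapsto H_ia/\|H_ia\|$ does not decrease $a^{\mathsf T}H_ia$, and increases it strictly unless $a$ is an eigenvector. Together with (22) and compactness, this has two consequences.

- We have $\phi_{r+1}\ge\phi_r-o(1)$. When $\phi_r$ is small, this follows from $\phi_{r+1}\ge0$.
- Let $\mathcal I\subset(0,\infty)$ be a compact interval containing no eigenvalue. There is $c_{\mathcal I}>0$ such that, for large $r$, $\phi_r\in\mathcal I$ implies $\phi_{r+1}\ge\phi_r+c_{\mathcal I}$.

So $\phi_r$ eventually can neither stay in such an interval nor cross it downward. Hence it converges to some $\lambda_i\ge0$. If $\lambda_i>0$, the strict increase shows that every limit point of $A_i$ is an eigenvector for $\lambda_i$.

*Positivity.* For any of the three implementations, suppose that $\phi_r\to0$. Then $\sum_kw_{ki}\partial_{ki}T\to\sigma^{-2}$. As $\partial_{ki}T\le\sigma^{-2}$, we get $\partial_{ki}T\to\sigma^{-2}$ whenever $w_{ki}>0$. For such $k$, (2) gives $\gamma_{ki}\sim\sigma^2/r$. So $s_i=O(1/r)$, and Lemma 1 shows that $w_{ki}>0$ for every $k$.

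A limit point $a$ of $A_i$ therefore satisfies $a^{\mathsf T}G_k^*a=\sigma^{-2}$ for all $k$. With $\Omega_k^*=\lim\Omega_k^{(r)}$, this forces $\Omega_k^*a=\sigma^2a$ and $a^{\mathsf T}y_k=0$ for all $k$. That contradicts the rank assumption. Hence $\lambda_i>0$, and (22) becomes
$$v_i(B)/s_i=\lambda_iA_i+o(1)\quad\text{uniformly for }B\in\mathcal L_r,\text{ for all }i. \tag{23}$$

*Vanishing steps.* We claim that all inner iterates of either procedure lie within $o(1)$ of $A$. For AM, this follows from (23). For ALS, it holds for the used columns because the iterates lie in $\mathcal L_r$.

An unused column $a$ is replaced by the normalization of $(1-\rho a^{\mathsf T}v_i)a+\rho v_i$. Both coefficients are positive for large $r$, since $v_i=O(s_i)$. By (23), the column stays in a convex cone of aperture $o(1)$ around $A_i$. This proves the claim, and so $A^+-A\to0$.

If $\lambda_i$ is simple, the limit points of $A_i$ lie in a set $\{a,-a\}$. Since the steps vanish, $A_i$ converges. When all atoms converge, the limit is a KKT point by Theorem 1(iii). □

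### B. Proof of Part (ii)

Let $L=\mathrm{Diag}\{L_i\}$ with $L_i=(\lambda_i+o(1))s_i$, and put $W=L+\Sigma-\mathcal D\{\Sigma\}$. By Lemma 1, $S^{-1/2}WS^{-1/2}$ tends to a block diagonal matrix. Its used block is the corresponding block of $\lim S^{-1/2}\Sigma S^{-1/2}$, which is positive definite. Its unused block is $\mathrm{Diag}\{\lambda_i\}$. Thus $W\succeq cS$ for large $r$.

Suppose that $B\in\mathbb O$ satisfies $v_i(B)=L_iB_i-R_i$ for all $i$. For $B+F\in\mathbb O$, we have $B_i^{\mathsf T}F_i=-\|F_i\|^2/2$. Expanding $g$ as in [1, Appendix D] gives
$$g(B+F)-g(B)=\langle R,F\rangle+\tfrac12\mathrm{Tr}\{FWF^{\mathsf T}\}\ge\langle R,F\rangle+c\|FS^{1/2}\|^2. \tag{24}$$

A global minimizer lies in $\mathcal L_r$ and satisfies $v_i(B)=\|v_i(B)\|B_i$. By (23), (24) applies with $R=0$. So the minimizer is unique.

A limit point $B$ of the ALS loop has $Z(B)=0$ and lies within $o(1)$ of $A$. Hence (24) applies with $R=0$ and $L_i=B_i^{\mathsf T}v_i(B)$, and $B$ is that minimizer.

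Finally, let an AM sweep take $B-\Delta$ to $B$, and let $L_i$ be the normalizers used in it. By (23), $L_i=(\lambda_i+o(1))s_i$. We have $v_i(B)=L_iB_i-R_i$ with $R_i=\sum_{j>i}\Sigma_{ij}\Delta_j$. Minimizing the right side of (24) over $F$ and using Lemma 1,
$$g(B)-\min_{\mathbb O}g\le C\|RS^{-1/2}\|^2\le C\sum_js_j\|\Delta_j\|^2\le C\big(g(B-\Delta)-g(B)\big).$$
The last step holds because the sweep lowers $g$ by $\frac12\sum_jL_j\|\Delta_j\|^2$. This gives the linear rate with $q=C/(1+C)$. The sweeps converge because the minimizer is unique. □
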